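# Computing Equilibria of Competition for an Exclusive Agent: how many Principal-Agent problems must be solved?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two Principals compete for an exclusive Agent, the Nash equilibria are read off the value functions of their individual contracting problems. Each evaluation of such a function requires solving a moral hazard problem. We determine how many evaluations are needed, in the worst case over technologies with finitely many outcomes in a given interval. For an Agent with utility $u$ and non-decreasing relative risk aversion, computing the equilibrium payoffs to accuracy $\varepsilon$ takes on the order of $\max\{\varepsilon^{-1/2},1/(\varepsilon I(\varepsilon))\}$ evaluations, where $I$ is the inverse of $u'$. The second term is caused by the hidden action, and it dominates exactly when relative risk aversion eventually exceeds two. Under bounded absolute risk aversion, each endpoint of the equilibrium interval takes $(1+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ evaluations, and Newton's method attains this count without differentiability. The upper bounds rest on a one-sided expansion of the value function whose remainder depends on $u$ alone.

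## 1. Introduction

**The Principal-Agent problem.** A risk-neutral Principal (she) pays an Agent (he) a wage $\xi$ that depends on an outcome $X$. The Agent privately chooses an action $a$, which determines the law of $X$, and obtains $U(\xi,a):=\mathbb E^a[u(\xi)]-c(a)$. If his reservation utility is $R$, her value is

$$V(R):=\sup\Big\{\mathbb E^a[X-\xi]\;:\;U(\xi,a)\ge R,\ \ a\in\operatorname*{arg\,max}_{b\in A}U(\xi,b)\Big\}.\tag{P}$$

We write $S(R)$ for the set of solutions.

**Two Principals in competition.** Briceño-Arias, Hernández-Santibáñez and Moreno-Garrido [2026], henceforth BHM, study two Principals who bid for the exclusive services of one Agent. Suppose that their value functions $V_1,V_2$ vanish at thresholds $R_2^*<R_1^*$ and that ties go to Principal 1. By Theorem 2.6 and Proposition 2.9 of BHM, the equilibrium payoffs of the Agent and the winner form the curve

$$\{(R,V_1(R)):R_2^*\le R\le R_1^*\}.$$

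BHM locate the thresholds by calling a solver for (P) repeatedly. They use bisection or, when $V$ is differentiable, Newton's method, and they compare the numbers of calls in three examples.

We ask how many calls are necessary, both for the curve and for its endpoints. The difficulty is that $V$ need not be convex, concave or differentiable. Moreover, optimal wages can be arbitrarily large even though outcomes are bounded.

Our main result, Theorem 2.5, gives the exact order for the curve. It depends on the Agent's marginal utility at wages far above every possible outcome, and it changes when relative risk aversion crosses two. Two is also the threshold for $V$ to be semiconvex uniformly over technologies (Corollary 2.6). Theorem 2.8 gives the number of calls for the endpoints, with its leading constant.

**Related literature.** The quantity $\mathbb E^a[1/u'(\xi)]$ is the multiplier of the participation constraint in Holmström [1979]. Kadan and Swinkels [2013] study such shadow values without the first-order approach. Azevedo and Wolff [2025] study the cost of a fixed action as a function of $R$, and how to compute it. BHM (Lemma A.4 and Appendix D) give conditions on the optimal contracts under which $V$ is continuous or differentiable. To our knowledge, no remainder estimate that is uniform over technologies was known.

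The perturbation of contracts in Lemma A.1 is due to Grossman and Hart [1983], who used it to study monotonicity properties of optimal contracts. A risk-neutral relative appears in Dütting, Roughgarden and Talgam-Cohen [2021].

For convex functions, the rate $\varepsilon^{-1/2}$ is classical, and our algorithm adapts the sandwich method analyzed by Rote [1992]. Minimax search for the zero of a convex function goes back to Gross and Johnson [1959]. The preprint [MRF] shows that Newton's method is minimax optimal for monotone concave functions of low smoothness, and our telescoping argument follows Radzik [1992]. The rate in Theorem 2.8 is therefore familiar. What is new is that it holds for (P), where even uniform semiconvexity can fail.

**Overview of the paper.** Section 2 contains the model and the complexity results. Section 3 treats the usual utility functions, and Section 4 concludes. The Appendix proves the expansion of $V$ and two facts about finite technologies.

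## 2. The computational model and its complexity

We fix the Agent's utility throughout.

**Assumption 2.1.** The function $u:\,]\underline x,\infty[\,\to\mathbb R$, where $-\infty\le\underline x<0$, is $C^2$, with $u'>0$, $u''<0$ and $u(x)\to-\infty$ as $x\downarrow\underline x$. For some $x_0\ge1$:

1. the relative risk aversion $\rho(x):=-xu''(x)/u'(x)$ is non-decreasing on $[x_0,\infty[$;
2. $-u''/(u')^3$ is bounded on $]\underline x,x_0]$.

Put $h:=u^{-1}$, $\bar u:=\sup u$, $\rho_\infty:=\lim_{x\to\infty}\rho(x)$ and $J:=[u(0),u(1)]$. Since $\rho_\infty>0$, marginal utility vanishes at infinity. Thus $I:=(u')^{-1}$ is defined near $0$, where it tends to infinity. For small $\varepsilon>0$, let

$$t_\varepsilon:=\min\{I(\varepsilon),\varepsilon^{-1/2}\},\qquad\delta_\varepsilon:=\varepsilon t_\varepsilon.$$

The positive constants $C$ and $\kappa$ may change from line to line. All constants, including those implicit in $\asymp$ and in "small $\varepsilon$", depend only on $u$.

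A *technology* $T$ consists of a finite set of outcomes in $[0,1]$, a compact metric space $A$, and continuous maps $a\mapsto\mathbb P^a$ and $c:A\to[0,\infty[$. It is *finite* if $A$ is finite. A contract is $\xi=w(X)$, for any $w:[0,1]\to\,]\underline x,\infty[$.

Let $\mathcal T$ be the class of technologies with $\min c=0$ and $S(R)\ne\emptyset$ for all $R\in J$. By Lemma B.1, it contains every finite technology with $\min c=0$. For $T\in\mathcal T$, a flat wage and Jensen's inequality give

$$-h(R)\le V(R)\le1-h(R),\qquad R\in J.\tag{2.1}$$

In particular, $V(u(0))\ge0\ge V(u(1))$.

**Definition 2.1.** A *solver* for $T\in\mathcal T$ selects one element $(w(X),a)\in S(R)$ for each $R\in J$. A *call* at $R$ returns $w$, $\mathbb P^a$ and $c(a)$. It therefore reveals $V(R)$ and

$$\lambda(R):=\mathbb E^a[1/u'(\xi)].$$

An *algorithm* is deterministic, knows $u$, and learns about $T$ only through adaptively chosen calls. Its guarantees must hold for every $T\in\mathcal T$ and every solver.

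### 2.1. The shape of the value function

The following result is proved in Appendix A.

**Theorem 2.2.** *There is $\Lambda\ge2$, depending only on $u$, such that the following holds for every $T\in\mathcal T$ and every solver. We have $1/\Lambda\le\lambda\le\Lambda$ on $J$. For small $\varepsilon$ and $R,R'\in J$ with $|R'-R|\le\delta_\varepsilon$,*

$$V(R')\ge V(R)-\lambda(R)(R'-R)-\frac{\Lambda}{t_\varepsilon}|R'-R|.\tag{2.2}$$

Applying (2.2) at both points, with $\omega=\Lambda/t_\varepsilon$, gives

$$\lambda(R')-\omega\le\frac{V(R)-V(R')}{R'-R}\le\lambda(R)+\omega,\qquad 0<R'-R\le\delta_\varepsilon.\tag{2.3}$$

Subdividing intervals and letting $\varepsilon\to0$ shows that all secant slopes of $-V$ on $J$ lie in $[1/\Lambda,\Lambda]$. Hence $V$ has a unique zero $R^*\in J$.

### 2.2. Computation of the equilibrium payoffs

A rival who produces nothing has threshold $u(0)$. Against her, the equilibrium curve is the whole graph of $V$ over $[u(0),R^*]$. We therefore define $N(\varepsilon)$ as the least worst-case number of calls with which an algorithm approximates $V^+:=\max\{V,0\}$ within $\varepsilon$, uniformly on $J$.

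Our lower bounds hide an improvement of the technology where the algorithm does not look.

**Lemma 2.3.** *Let $T\in\mathcal T$ be finite, and let $T_1,\dots,T_n$ be finite technologies, each sharing no outcome with $T$. Let $K_1,\dots,K_n\subset J$ be disjoint. Suppose that, for each $j$, we have $V_{T_j}\le V_T$ on $J\setminus K_j$ and $V_{T_j}>V_T^++2\varepsilon$ at some point of $K_j$. Then $N(\varepsilon)\ge n$.*

*Proof.* Use a solver for $T$ that pays zero outside the outcomes of $T$. An algorithm making fewer than $n$ calls misses some $K_j$. By Lemma B.2, the answers it receives are also valid for the union of $T$ and $T_j$. Its output cannot be $\varepsilon$-accurate for both technologies. ∎

Fix $y>0$ so small that $u(1)+y<\bar u$ and

$$B(R):=\tfrac12-h(R+y)+h(R)\in[\tfrac14,\tfrac12]\qquad\text{for all }R\in J.$$

**A technology with side tasks.** For this construction, suppose that $\rho_\infty>2$. Then $x^2u'(x)$ eventually decreases to zero, so $\bar u-u(t)\le tu'(t)$ for large $t$. Set

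$$\mu:=\tfrac14\min_{R\in J}\big(h'(R+y)-h'(R)\big),\qquad\kappa_0:=\min\{\tfrac12,\tfrac{\mu}{306}\},$$

and, for small $\varepsilon$,

$$t:=I(\varepsilon),\qquad\delta:=\varepsilon t,\qquad q:=\kappa_0\varepsilon,\qquad p:=\frac{q}{100t}.$$

Note that $\bar u\le u(t)+\delta$ and that $\delta\to0$ with $\varepsilon$.

Let $Z\subset J$ be a set of *tasks*, at mutual distances at least $\delta$. Give each $s\in Z$ its own outcome $x_s\in\,]0,q[$, and put $y_s:=u(t)-s$. For small $\varepsilon$ we have $y_s\ge y$.

In the technology $T_Z$, the Agent may rest, at cost $0$ and with outcome $0$. He may instead work and choose a subset $Y\subset Z$. Then:

- outcome $1/2$ has probability $\pi_Y:=\frac12+q|Y|$;
- each outcome $x_s$ with $s\in Y$ has probability $p$;
- outcome $0$ has the remaining probability $\pi_Y^0$;
- the cost is $y\pi_Y+p\sum_{s\in Y}y_s$.

Since $q|Z|\le q+\kappa_0|J|/t\to0$, we have $\pi^0_Y\ge1/4$ for small $\varepsilon$.

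Task $s$ is rewarded by a rare bonus of utility $R+y_s$. Soon after $R$ passes $s$, no wage can deliver that utility, and the value drops by one step. To make this precise, define for $s\ge R$

$$f_s(R):=qB(R)+p\big(x_s+h(R)-h(R+y_s)\big).$$

Since $0\le h(R)\le h(R+y_s)\le t$,

$$|f_s(R)-qB(R)|\le pt=q/100.\tag{2.4}$$

In particular, $f_s(R)>0$.

**Lemma 2.4.** *Let $F_Z(R):=\frac12B(R)-h(R)+\sum_{s\in Z,\,s\ge R}f_s(R)$. Then $F_Z\le V_{T_Z}\le F_Z+2q$ on $J$.*

*Proof.* Describe a contract by its utilities $v_-,v_+,v_s$ at the outcomes $0,\frac12,x_s$, and put $z:=v_+-v_--y$. Resting gives the Agent $v_-$, while action $Y$ gives him

$$v_-+\frac z2+\sum_{s\in Y}\big(qz+p(v_s-v_--y_s)\big).\tag{2.5}$$

Take $v_-=R$ and $v_+=R+y$. Take $v_s=R+y_s$ for $s\ge R$ and $v_s=R$ otherwise. Then $Y=\{s\in Z:s\ge R\}$ is optimal for the Agent, gives him $R$, and yields profit $F_Z(R)$. This proves the first inequality.

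Now consider any feasible pair. Lowering all utilities by a constant, we may assume that the Agent obtains exactly $R$. If he rests, the profit is $-h(R)\le F_Z(R)$. Suppose that he chooses $Y$.

Comparison with resting gives $d:=R-v_-\ge0$. Comparison with the empty set gives $z\le2d$. Comparison with $Y\setminus\{s\}$ in (2.5) then gives

$$v_s\ge R+y_s-D\quad(s\in Y),\qquad D:=3dq/p=300td.\tag{2.6}$$

The binding participation constraint reads

$$-\pi_Y^0d+\pi_Y(v_+-R-y)+p\sum_{s\in Y}(v_s-R-y_s)=0.$$

Bound $h(v_-)$ and $h(v_+)$ below by the tangents to $h$ at $R$ and $R+y$, and use this identity to eliminate $v_+$. The profit is then at most

$$\tfrac12B(R)-h(R)-\mu d+\sum_{s\in Y}\Big(qB(R)+p\big(x_s+h(R)-H_s\big)\Big),\tag{2.7}$$

where $H_s:=h(v_s)-h'(R+y)(v_s-R-y_s)$. We bound the sum in two parts.

*Tasks with $s\ge R$.* The tangent at $R+y_s$, together with (2.6) and $y_s\ge y$, gives $H_s\ge h(R+y_s)-Dh'(R+y_s)$. The summand is thus at most $f_s(R)+pDh'(R+y_s)$. The points $R+y_s$ are $\delta$-separated in $[u(0),u(t)]$. At each of them except the largest, $\delta h'$ is at most the increment of $h$ up to the next one. Therefore

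$$\sum_{s\in Z,\,s\ge R}h'(R+y_s)\le h'(u(t))+t/\delta=2/\varepsilon.$$

*Tasks with $s<R$.* The tangent at $R+y$ gives $H_s\ge h(R+y)\ge h(R)$, so the summand is at most $q$. By (2.6) and $v_s<u(t)+\delta$, such a task lies in $]R-D-\delta,R[$. There are at most $2+D/\delta$ of them.

Since each $f_s(R)$ is positive, (2.7) is at most

$$F_Z(R)+2q+\frac{2pD}{\varepsilon}+\frac{qD}{\delta}-\mu d=F_Z(R)+2q+(306\kappa_0-\mu)d\le F_Z(R)+2q.\qquad∎$$

We can now prove the main result.

**Theorem 2.5.** *Under Assumption 2.1, as $\varepsilon\to0$,*

$$N(\varepsilon)\asymp\frac1{\delta_\varepsilon}=\max\Big\{\frac1{\sqrt\varepsilon},\ \frac1{\varepsilon I(\varepsilon)}\Big\}.$$

*The upper bound also holds for the approximation of $V$ itself.*

*Proof.* **Step 1: the algorithm.** Let $\omega:=\Lambda/t_\varepsilon$ and $d:=\delta_\varepsilon/(8\Lambda)$, so that $\omega d=\varepsilon/8$.

1. Divide $J$ into $m:=\lceil|J|/d\rceil$ equal cells and call the solver at their endpoints.
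2. While some current interval $[r,r']$ satisfies $(r'-r)(\lambda(r)-\lambda(r'))>\varepsilon/2$, bisect it and call the solver at its midpoint.
3. On each final interval $[r,r']$, return $V(r)-\lambda(r)(R-r)$.

By (2.3), $\lambda$ increases by at most $2\omega$ across any subinterval of a cell. For $R$ in a final interval, the secant slope of $-V$ on $[r,R]$ therefore lies in $[\lambda(r')-3\omega,\lambda(r)+\omega]$. The error is at most $\varepsilon/2+3\omega d<\varepsilon$.

Let $n_i$ be the number of bisected intervals of length $d_i:=2^{-i}|J|/m$. Removing them from the cells leaves at most $n_i+m$ intervals. Adding up the decrements of $\lambda$ over $J$ gives

$$\Lambda\ge\frac{n_i\varepsilon}{2d_i}-2\omega(n_i+m)\ge\frac{n_i\varepsilon}{4d_i}-2\omega m.$$

Hence $n_i\le\min\{|J|/d_i,\ 4d_i(\Lambda+2\omega m)/\varepsilon\}$. The first bound doubles with $i$ and the second halves, so

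$$\sum_in_i\le C\sqrt{(\Lambda+2\omega m)/\varepsilon}\le C\big(\varepsilon^{-1/2}+1/d\big).$$

The total number of calls is at most $C/\delta_\varepsilon$.

**Step 2: the lower bound $\varepsilon^{-1/2}$.** A *sure action*, with deterministic outcome $x$ and cost $k\in[0,y]$, has value $x-h(R+k)$. We call it *idle* if $x=k=0$. Put $v^\circ:=u(1/2)$, and fix $\beta\in\,]0,1/2]$ so small that

$$J_0:=[v^\circ-\beta,v^\circ]\subset J,\qquad u(\tfrac12+\beta)-v^\circ+\beta\le y,\qquad\beta h'(v^\circ)\le\tfrac14.\tag{2.8}$$

To $r\in J_0$ associate the sure action with cost $v^\circ-r$ and outcome $\frac34+h'(v^\circ)(v^\circ-r)$. Its value is non-negative on $J_0$. On $J$ it equals

$$\tfrac14+h'(v^\circ)(v^\circ-R)-G(R-r),\qquad G(s):=h(v^\circ+s)-h(v^\circ)-h'(v^\circ)s.$$

The function $G$ increases away from $0$ on both sides, and $G''(0)>0$.

Divide $J_0$ into $n$ equal open cells $K_j$. Let $T$ consist of the idle action and the actions associated with the endpoints of the cells. Let $T_j$ be the action associated with the midpoint of $K_j$. By Lemma B.2, $V_{T_j}\le V_T$ outside $K_j$, and $V_{T_j}\ge V_T^++\kappa/n^2$ at the midpoint. Lemma 2.3 gives $N(\varepsilon)\ge\kappa\varepsilon^{-1/2}$.

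If $\rho_\infty\le2$, then $x^2u'(x)$ is non-decreasing on $[x_0,\infty[$. Thus $I(\varepsilon)\ge\kappa\varepsilon^{-1/2}$, and the proof is complete in this case.

**Step 3: the lower bound $1/(\varepsilon I(\varepsilon))$.** Suppose that $\rho_\infty>2$, and use the notation of Lemma 2.4. Place $n\ge\kappa/\delta$ consecutive cells $K_j=[k_j,k_j+80\delta[$ in $[u(0),u(1/8)]$, and let

$$Z:=\{k_j+i\delta:1\le j\le n,\ 0\le i\le39\}.$$

Obtain $Z_j$ by moving the forty tasks of $K_j$ to the right by $40\delta$, each keeping its outcome. By (2.4),

$$F_{Z_j}\le F_Z+0.8q\ \text{ outside }K_j,\qquad F_{Z_j}\ge F_Z+9.6q\ \text{ at }k_j+40\delta.$$

Let $T_j:=T_{Z_j}$, and let $T$ be $T_Z$ with $3q$ added to every outcome. For small $\varepsilon$, these two technologies share no outcome. Lemma 2.4 gives $F_Z+3q\le V_T\le F_Z+5q$, and $F_Z\ge0$ on the cells. It follows that $V_{T_j}\le V_T$ outside $K_j$, while $V_{T_j}>V_T^++4q$ at $k_j+40\delta$.

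By Lemma 2.3, $N(2\kappa_0\varepsilon)\ge\kappa/(\varepsilon I(\varepsilon))$. Since $I(\varepsilon)\le I(2\kappa_0\varepsilon)$, rescaling $\varepsilon$ completes the proof. ∎

**Corollary 2.6.** *There is a constant $C$ such that $R\mapsto V_T(R)+CR^2$ is convex on $J$ for every $T\in\mathcal T$ if and only if $\rho_\infty\le2$.*

*Proof.* If $\rho_\infty\le2$, then $t_\varepsilon\asymp\varepsilon^{-1/2}$. Taking $\varepsilon$ to be a large constant multiple of $(R'-R)^2$ bounds the remainder in (2.2) by $C(R'-R)^2$ for $R'$ near $R$. The continuous function $V+CR^2$ then has a local supporting line at every point, so it is convex.

Conversely, suppose that such a $C$ exists. The remainder in (2.2) is $o(|R'-R|)$, so $2CR-\lambda(R)$ is a subgradient of $V+CR^2$ at $R$. Hence (2.3) holds with $\omega=Cd$ on every interval of length at most $d$. Step 1, with $d=\sqrt{\varepsilon/(8C)}$, gives $N(\varepsilon)=O(\varepsilon^{-1/2})$. If $\rho_\infty>2$, then $I(\varepsilon)=o(\varepsilon^{-1/2})$, and this contradicts Theorem 2.5. ∎

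**Remark 2.7.** If the action is contractible, the value is $\max_a\{\mathbb E^a[X]-h(R+c(a))\}$, and for $R\in J$ the optimal wage lies in $[0,2]$. Taylor's formula gives a uniform quadratic remainder in (2.2), so $O(\varepsilon^{-1/2})$ calls suffice for every $u$. The second term in Theorem 2.5 is therefore due to moral hazard.

### 2.3. Computation of the thresholds

Consider the Newton step of BHM, projected onto $J$:

$$\ell_{k+1}:=\operatorname{proj}_J\big(\ell_k+V(\ell_k)/\lambda(\ell_k)\big).\tag{2.9}$$

It is defined whether or not $V$ is differentiable at $\ell_k$.

**Theorem 2.8.** *In addition to Assumption 2.1, suppose that $-u''/u'$ is bounded on $[x_0,\infty[$.*

*(i) If $\ell_0$ is obtained by a fixed number of bisection steps, depending only on $u$, then $|\ell_n-R^*|\le(C/n)^n$ for all $n\ge1$.*

*(ii) Every algorithm that estimates $R^*$ with $n\ge1$ calls has worst-case error at least $(\kappa/n)^n$.*

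*Consequently, the optimal number of calls for accuracy $\varepsilon$ is*

$$(1+o(1))\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}.$$

*Proof.* (i) The additional hypothesis gives $u'(x)\ge\kappa e^{-Cx}$ for large $x$. Thus $t_\varepsilon\ge\kappa\ln(1/\varepsilon)$ and $\delta_\varepsilon\ge\varepsilon$. For small $d$, (2.3) therefore holds on intervals of length at most $d$ with $\omega(d):=C/\ln(1/d)$.

We may assume that no iterate equals $R^*$. Write $e_k:=|\ell_k-R^*|$, $\lambda_k:=\lambda(\ell_k)$, $s_k:=V(\ell_k)/(R^*-\ell_k)$ and $Q:=\Lambda^2$.

Before projection, a step multiplies $\ell_k-R^*$ by $1-s_k/\lambda_k\in[1-Q,1-1/Q]$. If $\ell_k<R^*$, this factor is also at least $-\Lambda\omega(e_k)$. Projection moves the result towards $R^*$ without crossing it.

Let $\hat e_k:=e_k$ if $\ell_k<R^*$, and $\hat e_k:=2Qe_k$ otherwise. Fix a small $\bar e$ with $\Lambda\omega(2\bar e)\le1/(4Q)$, and bisect until $2Qe_0\le\bar e$. A step that changes side at least halves $\hat e_k$. By induction,

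$$\hat e_{k+1}\le(1-1/Q)\,\hat e_k.\tag{2.10}$$

Now let $n\ge2$, $m:=\lceil n/2\rceil$ and $b:=n-m$. By (2.10), the estimate (2.3) holds with some $\omega\le C/n$ on an interval containing $R^*$ and all $\ell_k$ with $k\ge m$.

Let $m\le j<k<n$ index successive visits to one side of $R^*$. Put $\sigma=1$ on the left and $\sigma=-1$ on the right, and let $s_{jk}$ be the secant slope of $-V$ between $\ell_j$ and $\ell_k$. Then

$$s_j-s_k=\theta(s_{jk}-s_k),\qquad\theta:=1-e_k/e_j\in[1/Q,1].$$

By (2.3), $\sigma(s_{jk}-\lambda_k)\ge-\omega$ and $\sigma(\lambda_k-s_k)\ge-\omega$. Hence

$$\sigma(s_j-s_k)\ge\theta\big(|\lambda_k-s_k|-3\omega\big)\ge|\lambda_k-s_k|/Q-3\omega.$$

The left-hand sides telescope on each side of $R^*$, and the first visit to a side has $|\lambda_k-s_k|\le\Lambda$. Therefore

$$\sum_{k=m}^{n-1}\frac{e_{k+1}}{e_k}\le\Lambda\sum_{k=m}^{n-1}|\lambda_k-s_k|\le C_1$$

for some constant $C_1$. The arithmetic-geometric mean inequality gives $e_n\le(C_1/b)^be_m$.

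Take $C:=\max\{12C_1,|J|\}$, so that $e_1\le C$. Since $b\ge n/3$ and $n/2\le m\le2b$, induction yields

$$e_n\le(3C_1/n)^b(2C/n)^m\le(C/n)^n.$$

(ii) For $r\in J_0$ and $x\in[\frac12,\frac12+\beta]$, let $(r,x)$ denote the sure action with outcome $x$ and cost $u(x)-r$. This cost lies in $[0,y]$ by (2.8). Its value

$$f_{r,x}(R)=x-h(u(x)+R-r)$$

vanishes at $R=r$. For $R\in J$ we have $0<\partial_rf\le C_2$. Moreover,

$$\partial_xf=1-h'(u(x)+R-r)/h'(u(x))$$

has the sign of $r-R$ and modulus at least $\kappa_2|R-r|$. Here $C_2,\kappa_2>0$ depend only on $u$.

Put $\eta:=\beta/(2n+3)$, $\kappa_3:=\min\{\frac13,\frac{\kappa_2}{2C_2}\}$ and $W_k:=\beta(\kappa_3\eta)^k$. Starting from the idle action, stage $k=0,\dots,n+1$ adds the two actions

$$(r_k,\tfrac12+k\eta),\qquad(r_k,\tfrac12+\beta-k\eta),$$

where $r_0:=v^\circ-\beta$ and $r_{k+1}\in\{r_k,r_k+2W_{k+1}\}$. All outcomes are distinct, all $r_k$ lie in $J_0$, and the threshold after stage $k$ is $r_k$.

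Stage $k+1$ does not change $V(R)$ when $|R-r_k|\ge W_k$. Indeed, one of the two actions of stage $k$ exceeds both new actions there by at least $\kappa_2\eta W_k-2C_2W_{k+1}\ge0$.

Suppose that the first $k$ calls are at distance at least $W_k$ from $r_k$. Given the next call, choose $r_{k+1}$ at distance at least $W_{k+1}$ from it. Answer with a solution for stage $k+1$ that pays zero outside the current outcomes. The earlier calls are at distance at least $W_k-2W_{k+1}\ge W_{k+1}$ from $r_{k+1}$, and their answers remain valid by Lemma B.2.

After $n$ calls, both choices of $r_{n+1}$ agree with all the answers. For one of them, the error is at least $W_{n+1}\ge(\kappa/n)^n$. Taking logarithms in (i) and (ii) proves the last assertion. ∎

## 3. Examples

Direct differentiation shows that the following utilities satisfy the hypotheses of Theorems 2.5 and 2.8.

**Exponential utilities.** For $u(x)=1-e^{-\eta x}$ with $\eta>0$, we have $\rho_\infty=\infty$ and $I(\varepsilon)=\eta^{-1}\ln(\eta/\varepsilon)$.

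**Logarithmic utilities.** For $u(x)=\ln(\eta x+1)$ on $]-1/\eta,\infty[$, we have $\rho_\infty=1$ and $I(\varepsilon)\sim1/\varepsilon$.

**Constant relative risk aversion (CRRA) utilities.** For $u(x)=(w_0+x)^{1-\eta}/(1-\eta)$, with initial wealth $w_0>0$ and $\eta>1$, we have $\rho_\infty=\eta$ and $I(\varepsilon)\sim\varepsilon^{-1/\eta}$.

| Utility | Order of $N(\varepsilon)$ | $V$ uniformly semiconvex |
|---|---|---|
| Logarithmic | $\varepsilon^{-1/2}$ | yes |
| CRRA, $1<\eta\le2$ | $\varepsilon^{-1/2}$ | yes |
| CRRA, $\eta>2$ | $\varepsilon^{-(1-1/\eta)}$ | no |
| Exponential | $1/(\varepsilon\ln(1/\varepsilon))$ | no |

With exponential utility, no algorithm improves on a grid of mesh $\varepsilon$ by more than a logarithmic factor. That same logarithm is enough for Newton's method to find the threshold at the optimal rate.

## 4. Conclusion

We have determined how many Principal-Agent problems must be solved to compute the equilibria of the competition game. The endpoints cost asymptotically the same for all the utilities of Section 3. The payoff curve becomes harder once relative risk aversion exceeds two, because rare bonuses can then produce many narrow steps in the value function.

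The lower bounds concern methods that access the technology only through solutions of (P), as those of BHM do. They use technologies with many actions and outcomes, and we leave open the complexity for a fixed number of outcomes. We also do not treat a minimum wage, which is present in the CRRA example of BHM.

## Appendix A. A uniform expansion of the value function

Let $T\in\mathcal T$, $g:=1/u'$ and $\psi(x):=1+x^+g(x)$. Note that $h'(u(x))=g(x)$ and $gg'=-u''/(u')^3$. We also use

$$\Phi(x):=u(0)+u'(0)x-u(x),$$

which is convex, non-negative, and tends to infinity at both ends of its domain.

The first lemma is the perturbation of Grossman and Hart [1983]. It allows a new contract to be evaluated under the old action, even though the Agent may switch.

**Lemma A.1.** *Let $a$ be a best response to $\xi$, and let $\eta,s>0$. The equation*

$$u(\xi')-u(\xi)=\eta(X+s-\xi')\tag{A.1}$$

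*defines a contract $\xi'$, and $V(R')\ge\mathbb E^a[X-\xi']$ for every $R'\le U(\xi',a)$.*

*Proof.* The map $x\mapsto u(x)+\eta x$ is a bijection onto $\mathbb R$, so $\xi'$ is well defined. By compactness, there is a best response $b$ to $\xi'$. By (A.1),

$$0\le U(\xi',b)-U(\xi',a)=U(\xi,b)-U(\xi,a)+\eta\big(\mathbb E^b[X-\xi']-\mathbb E^a[X-\xi']\big).$$

Since $U(\xi,b)\le U(\xi,a)$, the last bracket is non-negative. The pair $(\xi',b)$ is feasible at $R'$, which proves the claim. ∎

**Lemma A.2.** *If $R\in J$ and $(\xi,a)\in S(R)$, then*

$$\mathbb E^a[(3-\xi)^+]\le C,\qquad\mathbb E^a[\psi(\xi)]\le C,\qquad1/C\le\mathbb E^a[g(\xi)]\le C.$$

*Proof.* By (2.1), $V(R)\ge-1$, so $\mathbb E^a[\xi]\le2$. Together with $\mathbb E^a[u(\xi)]\ge u(0)$, this gives $\mathbb E^a[\Phi(\xi)]\le2u'(0)$. The first bound follows from $(3-x)^+\le C(1+\Phi(x))$.

Choose $x_1<0$ with $\Phi(x_1)\ge4u'(0)$. Markov's inequality gives $\mathbb P^a(\xi>x_1)\ge1/2$, so $\mathbb E^a[g(\xi)]\ge g(x_1)/2$.

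Next take $s=2$ in (A.1) and let $\eta\downarrow0$. At each outcome, $(\xi'-\xi)/\eta\to g(\xi)(X+2-\xi)$. Moreover,

$$U(\xi',a)-U(\xi,a)=\eta\big(V(R)+2+o(1)\big)>0.$$

Lemma A.1 and the optimality of $(\xi,a)$ imply $\mathbb E^a[\xi'-\xi]\ge0$. Since $X\le1$, the limit gives $\mathbb E^a[g(\xi)(3-\xi)]\ge0$. Therefore

$$\mathbb E^a[g(\xi)(\xi-3)^+]\le g(3)\,\mathbb E^a[(3-\xi)^+]\le C.$$

The remaining bounds follow from $(1+x^+)g(x)\le5g(4)+5g(x)(x-3)^+$. ∎

This lemma explains the threshold two. Optimality controls the mean of $xg(x)$, whereas curvature involves $g(x)g'(x)$. For $g(x)=x^\rho$, the former dominates the latter exactly when $\rho\le2$.

**Lemma A.3.** *Let $\varepsilon$ be small, $t=t_\varepsilon$ and $\delta=\delta_\varepsilon$. If $\underline x<x\le x'\le t/2$ and $u(x')-u(x)\le\delta$, then $g(x')-g(x)\le C\psi(x)/t$.*

*Proof.* We have $\delta\le1$, $t\delta\le1$ and $g(t)\le1/\varepsilon$. On $[x_0,\infty[$, the function $\ln(g(z)/z^2)$ is convex in $\ln z$, because its derivative is $\rho(z)-2$. Comparison with the endpoints gives $g(z)\le Cz^2/(t\delta)$ on $[x_0,t]$.

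For $z\in[x_0,t/2]$, monotonicity of $\rho$ gives $g(2z)\ge2^{\rho(z)}g(z)$. Hence

$$g(z)+zg'(z)=(1+\rho(z))g(z)\le2g(2z)\le Cz^2/(t\delta).$$

On this interval we therefore have

$$g\psi'\le C\psi/\delta,\qquad gg'\le C\psi/(t\delta).$$

Both inequalities also hold on $]\underline x,x_0]\setminus\{0\}$, where their left-hand sides are bounded by Assumption 2.1.

These left-hand sides are the derivatives of $\psi$ and $g$ with respect to the variable $u(z)$. By Gronwall's lemma, the first inequality gives $\psi\le C\psi(x)$ on $[x,x']$. Integrating the second proves the claim. ∎

*Proof of Theorem 2.2.* The bounds on $\lambda$ are in Lemma A.2. Let $(\xi,a)$ be the solution selected at $R$, and write $t=t_\varepsilon$ and $d=|R'-R|\le\delta_\varepsilon$.

*Case $R'<R$.* The contract $\xi':=h(u(\xi)-d)$ implements $a$ and is feasible at $R'$. By convexity of $h$, we have $\xi-\xi'\ge d\,g(\xi')$. Moreover,

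$$g(\xi')\ge g(\xi)-C\psi(\xi)/t.$$

On $\{\xi\le t/2\}$ this follows from Lemma A.3 and the monotonicity of $\psi$. On $\{\xi>t/2\}$ it follows from $g(\xi)\le2\psi(\xi)/t$. Taking expectations and using Lemma A.2 gives $V(R')\ge V(R)+d(\lambda(R)-C/t)$.

*Case $R'>R$.* We may assume $t\ge12$. Define $\xi'$ by (A.1) with

$$s:=t/2-1,\qquad\eta:=d/(s-2)\le4d/t.$$

Since $X\le1$, the increment $\Delta:=u(\xi')-u(\xi)$ satisfies $\Delta\le d+\eta(3-\xi')$.

On $\{\xi'>\xi\}$, equation (A.1) gives $\xi'<X+s\le t/2$. On this event, put $\zeta:=h(u(\xi)+\min\{\Delta,d\})\in[\xi,\xi']$. Lemma A.3 and the convexity of $h$ give

$$\zeta-\xi\le d\,g(\zeta)\le d\big(g(\xi)+C\psi(\xi)/t\big),$$

$$\xi'-\zeta\le g(\xi')(\Delta-d)^+\le\eta\,g(\xi')(3-\xi')^+\le\eta\,g(3)(3-\xi)^+.$$

Outside this event, $\xi'-\xi\le0$. By Lemma A.2,

$$\mathbb E^a[\xi'-\xi]\le d(\lambda(R)+C/t).\tag{A.2}$$

For small $\varepsilon$ the right-hand side is at most $1$. Therefore

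$$\mathbb E^a[\Delta]=\eta\big(s+V(R)-\mathbb E^a[\xi'-\xi]\big)\ge\eta(s-2)=d.$$

Thus $U(\xi',a)\ge R'$. Lemma A.1 and (A.2) give $V(R')\ge V(R)-d(\lambda(R)+C/t)$. ∎

## Appendix B. Finite technologies

The next lemma is the standard existence argument of Grossman and Hart [1983], allowing for zero probabilities.

**Lemma B.1.** *Every finite technology with $\min c=0$ belongs to $\mathcal T$.*

*Proof.* Fix $R\in J$. A flat wage is feasible, so it suffices to show that each action $a$ that is feasible at $R$ has a cheapest contract.

Sufficiently low wages outside the support of $\mathbb P^a$ deter, at no cost, every action that leaves this support with positive probability. The remaining constraints are closed and involve only wages on the support. Under them, a bound on $\mathbb E^a[\xi]$ bounds $\mathbb E^a[\Phi(\xi)]$, which confines these wages to a compact subset of $]\underline x,\infty[$. The minimum is therefore attained. ∎

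**Lemma B.2.** *Let $T,T'$ be finite technologies with no common outcome, and let their union offer the actions of both. On $J$, its value is $\max\{V_T,V_{T'}\}$. If $V_T(R)\ge V_{T'}(R)$, every solution for $T$ at $R$ that pays zero outside the outcomes of $T$ is also a solution for the union.*

*Proof.* A feasible pair for the union is feasible for the technology containing its action. Conversely, take a feasible pair for $T$ and set its wage to zero outside the outcomes of $T$. Every action of $T'$ then gives the Agent at most $u(0)\le R$, so the pair is feasible for the union. The same argument applies to $T'$. ∎

## References

E. M. Azevedo and I. Wolff. Broad validity of the first-order approach in moral hazard. arXiv:2506.18873, 2025.

L. Briceño-Arias, N. Hernández-Santibáñez and V. Moreno-Garrido. Multi-Principal competition for an exclusive Agent: characterization and approximation of Nash equilibria. arXiv:2609.04426, 2026.

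P. Dütting, T. Roughgarden and I. Talgam-Cohen. The complexity of contracts. *SIAM Journal on Computing*, 50:211–254, 2021.

O. Gross and S. M. Johnson. Sequential minimax search for a zero of a convex function. *Mathematical Tables and Other Aids to Computation*, 13:44–51, 1959.

S. J. Grossman and O. D. Hart. An analysis of the principal-agent problem. *Econometrica*, 51:7–45, 1983.

B. Holmström. Moral hazard and observability. *Bell Journal of Economics*, 10:74–91, 1979.

O. Kadan and J. M. Swinkels. On the moral hazard problem without the first-order approach. *Journal of Economic Theory*, 148:2313–2343, 2013.

[MRF] Minimax-optimal root finding for monotone concave functions. Preprint, arXiv:2612.46638.

T. Radzik. Newton's method for fractional combinatorial optimization. *Proceedings of the 33rd IEEE Symposium on Foundations of Computer Science*, 659–669, 1992.

G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48:337–361, 1992.
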